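# Limits on the size of random dictionaries in the lasso solution of linear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Pensky proposed to solve an $n$-dimensional linear ill-posed problem by a weighted lasso over a random dictionary with $p$ elements. We determine how large $p$ can be when the solution is $s$-sparse in the dictionary. For every dictionary, random or not, with coherence at most $\delta\le1/2$, we construct a nonrandom operator on which the method loses a factor of order at least $\min\{p\sqrt s/n^{3/2},\,1/(s\delta^2)\}$ against its oracle inequality. The loss occurs with constant probability, at any given penalty level, for a sufficiently strong signal. Conversely, a Gaussian dictionary with $p\le c\,n^{3/2}/\sqrt s$ satisfies the oracle inequality with high probability for any given operator, over all sets that cost no more than $s$ average elements. For Gaussian dictionaries and $s\to\infty$, we find the exact threshold for every operator. Beyond it, in the small-noise limit, even the best-tuned lasso has at least half the risk of unregularized inversion.

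**AMS Subject Classification:** Primary 62G05. Secondary 62J07, 60D05.

## 1 Introduction

We study recovery of a vector $f\in\mathbb R^n$ from the observation
$$y=Qf+\sigma\eta,\tag{1.1}$$
where $Q$ is a known invertible $n\times n$ matrix and $\eta$ is standard normal. When $Q$ has small singular values, the direct solution $Q^{-1}y$ is too noisy to be useful.

Pensky [14] suggested expanding $f$ over an overcomplete dictionary $\varphi_1,\dots,\varphi_p$ and estimating the coefficients by a lasso in which $\varphi_j$ has the weight $\nu_j=\|(Q^T)^{-1}\varphi_j\|$. This estimator attains fast rates under a weighted compatibility condition. The condition follows from ordinary incoherence when the weights on the support are not much larger than all the other weights, but it is otherwise hard to check.

Gupta and Pensky [9] proposed to avoid this difficulty by drawing the dictionary at random. A random dictionary is a restricted isometry of order $s$ as soon as $n\gtrsim s\log(ep/s)$. This suggests that $p$ may be exponentially large in $n/s$, whatever the operator. However, Theorem 1 of [9] also assumes that both the oracle set and the lasso solution are $s$-sparse. These assumptions are removed there only by adding a nonconvex cardinality constraint.

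We ask how far they can be removed for the lasso itself, for signals that are sparse in the dictionary. There are three answers.

1. If $p\gg n^{3/2}/\sqrt s$, every dictionary with coherence $o(s^{-1/2})$ violates the oracle inequality for some nonrandom operator (Theorem 1). When $s\log p=o(n)$, this covers all the dictionaries proposed in [9].
2. The order $n^{3/2}/\sqrt s$ is attained by the Gaussian dictionary, for every operator (Theorem 2).
3. For the Gaussian dictionary and $s\to\infty$, each operator has a sharp threshold (Theorem 3). If also $n/s\to\infty$, the smallest threshold is $p\sim\pi n^{3/2}/\sqrt{12s}$ (Corollary 1).

Sharp thresholds for $\ell_1$ minimization go back to Donoho and Tanner [7]; see also [1]. Weighted versions, with weights chosen independently of the matrix, are studied in [2, 6], and our threshold formula has the form used there. Here the weights are functions of the dictionary, they can be arbitrarily uneven, and $p/n$ is unrestricted.

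The closest negative result we know is due to Mendelson [12]. He constructs a heavy-tailed distribution for which basis pursuit fails after column normalization, because cheap columns can represent expensive ones. The same mechanism acts here, but the operator creates it, and it affects every sufficiently incoherent dictionary. Bellec [3] shows that, under white noise, a small compatibility constant forces a large lasso error. The exponent $3/2$ also appears in Kabluchko's face counts for the Poisson zero cell [11], which are related to the special case of a Gaussian dictionary and noise of rank one.

Section 2 defines the estimator. Section 3 states the main results, and Section 4 evaluates the threshold for particular operators. Section 5 is a discussion, and all proofs are in Section 6.

## 2 The lasso estimator and its compatibility constant

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb S^{p-1}$ for the unit sphere of $\mathbb R^p$. The dictionary matrix $\Phi$ has columns $\varphi_j$. It is called *Gaussian* if its entries are i.i.d. $N(0,1/n)$. Put
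$$\Sigma=(Q^TQ)^{-1},\quad \nu_j^2=\varphi_j^T\Sigma\varphi_j,\quad \nu^2(J)=\sum_{j\in J}\nu_j^2,\quad \bar\nu^2=\frac{\operatorname{Tr}\Sigma}{n},$$
and $\Upsilon=\operatorname{diag}(\nu_1,\dots,\nu_p)$. Then $z=Q^{-1}y=f+\xi$ with $\xi\sim N(0,\sigma^2\Sigma)$. The estimator of [9, 14] is
$$\hat f_\alpha=\Phi\hat\theta,\qquad \hat\theta\in\arg\min_b\big\{\|\Phi b-z\|^2+2\alpha\|\Upsilon b\|_1\big\}.\tag{2.1}$$
It does not change when the columns of $\Phi$ are rescaled. Its optimality conditions are
$$|\varphi_j^T(z-\hat f_\alpha)|\le\alpha\nu_j\ \text{ for all } j,\qquad \hat f_\alpha^T(z-\hat f_\alpha)=\alpha\|\Upsilon\hat\theta\|_1.\tag{2.2}$$

Throughout, $Q$ is nonrandom and $\eta$ is independent of $\Phi$. The symbols $\mathbb P_\eta$ and $\mathbb E_\eta$ refer to the noise alone. A signal that is sparse in a random dictionary depends on that dictionary, so we allow $f$ to depend on $\Phi$. The proof of Theorem 1 of [9] allows this too.

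For $\tau>0$, let $\alpha_0=\sigma\sqrt{2(\tau+1)\log p}$. The event
$$\Omega_0=\{|\varphi_j^T\xi|\le\alpha_0\nu_j\ \text{ for all }j\}$$
has $\mathbb P_\eta(\Omega_0)\ge1-2p^{-\tau}$. Up to the normalization of $\alpha$, the oracle inequalities of [9, 14] state that, on $\Omega_0$ and for $\alpha\gtrsim\alpha_0$,
$$\|\hat f_\alpha-f\|^2\le\|f-f_{\mathcal L_J}\|^2+K_0\,\alpha^2\nu^2(J),\tag{2.3}$$
where $f_{\mathcal L_J}$ is the projection of $f$ on the span of $\{\varphi_j:j\in J\}$. In [14], $K_0$ is inversely proportional to the compatibility constant
$$\kappa^2(\mu,J)=\inf\Big\{\frac{\|\Phi d\|^2\,\nu^2(J)}{\|(\Upsilon d)_J\|_1^2}:\ d\ne0,\ \|(\Upsilon d)_{J^c}\|_1\le\mu\|(\Upsilon d)_J\|_1\Big\}.$$

Following Rauhut and Ward [15], we measure a set by its total cost, and put
$$\mathcal J_s=\{J:\ \nu^2(J)\le s\bar\nu^2\}.$$
In a Gaussian dictionary, $s\bar\nu^2$ is the expected cost of a fixed set of $s$ elements.

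## 3 Admissible size of a random dictionary

The first result makes no distributional assumption beyond restricted isometry.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le s\le n\le p$ and $1\le r<p$ be integers, and let $0<\delta\le1/2$. Let $\Phi$ be a random or nonrandom matrix with unit columns such that, with probability at least $3/4$,*
$$\|\Phi_E^T\Phi_E-I\|\le\delta\quad\text{for every set $E$ of at most $r+1$ columns}.\tag{3.1}$$
*Put*
$$R=\min\Big\{\frac{p\sqrt s}{n^{3/2}},\ \frac r{s\delta^2}\Big\}.$$
*Then there are a nonrandom matrix $Q$, with condition number at most $n/c$, and a nonrandom set $J$ of size $s$, such that the following holds with probability at least $1/2$ over $\Phi$. The set $J$ belongs to $\mathcal J_{s/c}$ and, for some choice of signs, all $a,\sigma>0$ and $f=a\sum_{j\in J}\pm\varphi_j$,*
$$\mathbb P_\eta\Big(\|\hat f_\alpha-f\|^2\ge c\min\Big\{R\,(\alpha+\sigma)^2\nu^2(J),\ \frac{a^2s^2}n\Big\}\ \text{ for all }\alpha\ge0\Big)\ge\frac1{10}.\tag{3.2}$$

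Taking $a$ large shows that (2.3) cannot hold with high probability unless $K_0\ge cR$. Since (3.2) holds for all $\alpha$ at once, it also covers data-driven and oracle tuning.

For $r=1$, condition (3.1) says that the coherence is at most $\delta$. After normalization, the sub-gaussian dictionaries in Lemma 1 of [9] satisfy it with $\delta^2\asymp n^{-1}\log p$ when $n\gtrsim\log p$, by Theorem 5.65 of [16]. For them,
$$R\asymp\min\Big\{\frac{p\sqrt s}{n^{3/2}},\ \frac n{s\log p}\Big\}.$$
For example, with $p\asymp n^{5/2}$, a factor of order $n/\log n$ is lost on a multiple of a single dictionary element.

To state the converse, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma/\operatorname{Tr}\Sigma$, and let $\Lambda=\operatorname{diag}(\lambda_i)$. Let $g,\zeta_1,\dots,\zeta_n$ be independent standard normal variables, and put $w=(\sum_i\lambda_i\zeta_i^2)^{1/2}$. Define
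$$D=D(s,p,Q)=\min_{t\ge0}\Big\{s(1+t^2)+(p-s)\,\mathbb E(|g|-tw)_+^2\Big\}.\tag{3.3}$$

**Theorem 2.** *There are absolute constants $C_0,C_1$ with the following property. Let $\Phi$ be Gaussian and $1\le s<n<p$, where $s$ need not be an integer. If $n\ge C_0D$, then, with probability at least $1-C_1/n$ over $\Phi$, one has $\kappa^2(3,J)\ge1/4$ for all nonempty $J\in\mathcal J_s$, and*
$$\|\hat f_\alpha-f\|^2\le\min_{J\in\mathcal J_s}\big\{\|f-f_{\mathcal L_J}\|^2+9\alpha^2\nu^2(J)\big\}\tag{3.4}$$
*on $\Omega_0$, for all $f$ and all $\alpha\ge2\alpha_0$. Moreover, for every $Q$,*
$$D\le s+(12\,sp^2/\pi^2)^{1/3}.\tag{3.5}$$

Thus (3.4) holds for any given operator once $sp^2/n^3$ is below a small absolute constant, with no assumption on the sparsity of $\hat\theta$. This matches the order $n^{3/2}/\sqrt s$ in Theorem 1.

The next theorem shows that $D$ is the exact threshold for each operator.

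**Theorem 3.** *Fix $\epsilon\in(0,1)$. Let $\Phi$ be Gaussian, and let $\theta$ be a nonrandom vector whose support $J$ has size $s$. Let $n,p,Q,\theta$ vary arbitrarily, subject to $s<n<p$ and $s\to\infty$. The following statements hold with probability tending to one over $\Phi$.*

*(i) If $n\ge(1+\epsilon)D$, then on $\Omega_0$, for all $f$ and all $\alpha\ge C_\epsilon\alpha_0$,*
$$\|\hat f_\alpha-f\|^2\le\|f-\Phi\theta\|^2+C_\epsilon\,\alpha^2\nu^2(J),$$
*where $C_\epsilon$ depends only on $\epsilon$.*

*(ii) If $n\le(1-\epsilon)D$, then $\kappa(\mu,J)=0$ for every $\mu\ge1$ and, for $f=\Phi\theta$,*
$$\liminf_{\sigma\to0}\ \sigma^{-2}\,\mathbb E_\eta\inf_{\alpha\ge0}\|\hat f_\alpha-f\|^2\ \ge\ \Big(1-\frac{\lambda_1}2\Big)\operatorname{Tr}\Sigma.\tag{3.6}$$

The risk of $Q^{-1}y$ is $\sigma^2\operatorname{Tr}\Sigma$. For $\alpha\asymp\alpha_0$, the remainder in (i) is of order $n^{-1}s\log p$ times this risk. Past the threshold, no choice of $\alpha$ gains more than a factor of two in the small-noise limit.

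## 4 Examples

In the sparse regime the threshold has a closed form. Put
$$H(x)=\det(I+x\Lambda)^{1/2},\qquad p_0=\frac{\pi n^{3/2}}{\sqrt{12s}}.$$

**Corollary 1.** *In the setting of Theorem 3, suppose also that $n/s\to\infty$.*

*(a) The conclusion of (i) holds if $\log(p/n)\le(1-\epsilon)\log H(n/s)$. The conclusion of (ii) holds if $\log(p/n)\ge(1+\epsilon)\log H(n/s)$.*

*(b) The conclusion of (i) holds for every sequence of operators if $p\le(1-\epsilon)p_0$. The conclusion of (ii) holds if $p\ge(1+\epsilon)p_0$ and $(1-\lambda_1)n/s\to0$.*

For fixed $\beta>0$, this gives the following critical sizes.

| Singular values of $Q$ | Typical problem | Critical size |
|---|---|---|
| $i^{-\beta}$ | differentiation | $\log(p/n)\sim n/(2s)$ |
| $e^{-\beta i}$ | analytic continuation | $\log(p/n)\sim\log^2(n/s)/(8\beta)$ |
| $e^{-\beta i^2}$ | backward heat equation on an interval | $p\sim\pi n^{3/2}/\sqrt{12s}$ |

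In the first row $\lambda_1\le(2\beta+1)/n$, so $\log H(n/s)\sim n/(2s)$. In the second, $\lambda_i\asymp e^{-2\beta i}$, so $\log H(x)=\frac12\sum_i(\log x-2\beta i)_++O(\log x)$. In the third, $1-\lambda_1\le ne^{-2\beta(2n-1)}$.

The operator simulated in [9] belongs to the first row, where the threshold agrees with that of direct regression [7]. The obstruction appears for severely ill-posed problems.

## 5 Discussion

Restricted isometry does not imply the weighted compatibility condition, even when the dictionary is Gaussian and independent of the operator. When the noise is concentrated in a few directions, a large dictionary contains many elements that are almost orthogonal to those directions. These elements are barely penalized, and a dense combination of them costs less than the true sparse representation.

The limitation belongs to the estimator (2.1). Suppose that each $\nu_j$ in the penalty is replaced by $\max(\nu_j,\bar\nu)$. For $J\in\mathcal J_s$ with $|J|\le s$, unit vectors in the cone with $\mu=3$ then satisfy $\|d\|_1\le4\sqrt{2s}$. For a Gaussian dictionary with $n\gtrsim s\log p$, Lemma 4(a) below gives $\|\Phi d\|\ge1/2$ on this set with high probability. The last step of the proof of Theorem 2 then yields the remainder $18\alpha^2s\bar\nu^2$ for every operator.

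Our lower bounds do not apply to the cardinality-constrained estimator of [9]. We also leave open whether $R$ is the right size of the loss just above $n^{3/2}/\sqrt s$. For Gaussian dictionaries the small-noise risk jumps at the threshold, whereas Theorem 1 proves only linear growth in $p$ for general dictionaries.

## 6 Proofs

### 6.1 Proof of Theorem 1

Fix $\Phi$ satisfying (3.1), and put $\rho_{ij}=\varphi_i^T\varphi_j$ and $\Delta=\delta^2/r$. For fixed $i$, any $r$ or fewer of the numbers $\rho_{ij}^2$, $j\ne i$, sum to at most $\delta^2$. Hence fewer than $r$ of them exceed $\Delta$, and
$$\sum_{j\ne i:\ \rho_{ij}^2>\Delta}\rho_{ij}^2\le\delta^2,\qquad \sum_j\rho_{ij}^2\le2+p\Delta.\tag{6.1}$$

Let $u\sim N(0,I_n)$ and $\omega=c_0\sqrt{s/n}$, where $c_0\in(0,1]$ is chosen below. Take $Q=\Sigma^{-1/2}$ with
$$\Sigma=uu^T+\omega^2I.$$
Then $\nu_j^2=g_j^2+\omega^2$, where $g_j=u^T\varphi_j$. Put $\pi_\omega=\mathbb P(|g|\le\omega)\ge\omega/3$ and
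$$\chi_j=\pi_\omega^{-1}\mathbf 1\{|g_j|\le\omega\},\qquad S=\sum_j\chi_j\varphi_j\varphi_j^T,\qquad \Gamma=\mathbb ES=\Phi\Phi^T.$$
The matrix $S$ involves only the cheap elements. The next lemma says that they control the whole dictionary on average.

**Lemma 1.** *For every $\beta>0$,*
$$\mathbb E\operatorname{Tr}\big[\Gamma(S+\beta I)^{-1}\big]\le2n+\frac4\beta\Big(\frac{4n}\omega+p\Delta\Big).$$

*Proof.* Let $\mathcal N(x)$ be the number of eigenvalues of $(S+\beta I)^{-1/2}\Gamma(S+\beta I)^{-1/2}$ that exceed $x/\beta$. The trace is at most $2n+\beta^{-1}\int_{2\beta}^\infty\mathcal N(x)\,dx$.

Let $x\ge2\beta$. On a subspace of dimension $\mathcal N(x)$ we have $\Gamma\ge2S+xI$ as quadratic forms, that is, $\Gamma-S\ge(\Gamma+xI)/2$. With $P=P(x)=\Phi^T(\Gamma+xI)^{-1}\Phi$, it follows that
$$\mathcal N(x)\le4\big\|(\Gamma+xI)^{-1/2}(\Gamma-S)(\Gamma+xI)^{-1/2}\big\|_F^2=4\sum_{i,j}(\chi_i-1)(\chi_j-1)P_{ij}^2.$$

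We have $\operatorname{Var}\chi_i\le3/\omega$. For $j\ne i$, the conditional law of $g_j$ given $g_i$ is normal with variance $1-\rho_{ij}^2$, so $\mathbb P(|g_j|\le\omega\mid g_i)\le\pi_\omega(1-\rho_{ij}^2)^{-1/2}$. Since $|\rho_{ij}|\le1/2$, this gives $\operatorname{Cov}(\chi_i,\chi_j)\le\rho_{ij}^2$. For the pairs with $\rho_{ij}^2>\Delta$, use $P_{ij}^2\le(P_{ii}^2+P_{jj}^2)/2$ and (6.1). We obtain
$$\mathbb E\mathcal N(x)\le4\Big(\frac4\omega\sum_iP_{ii}^2+\Delta\|P\|_F^2\Big).$$

Diagonalizing $\Gamma$ shows that $\int_0^\infty\|P\|_F^2\,dx=\operatorname{Tr}\Gamma=p$. By the Cauchy–Schwarz inequality,
$$P_{ii}^2\le(\varphi_i^T\Gamma^+\varphi_i)\,\big(\varphi_i^T\Gamma(\Gamma+xI)^{-2}\varphi_i\big),$$
where $\Gamma^+$ is the pseudoinverse. The second factor integrates to $\|\varphi_i\|^2=1$, and the first factors sum to at most $n$. ∎

**Choice of the operator and the signal.** Take $\beta=16(1/\omega+sp\Delta/n)$ and $M=(S+\beta I)^{-1}$. Lemma 1 gives $\mathbb E\operatorname{Tr}(\Gamma M)\le3n$.

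Let $J$ be a uniformly random set of size $s$, independent of $u$. Put $x_j=\operatorname{sign}(g_j)\varphi_j$ and $f_0=\sum_{j\in J}x_j$. By (6.1),
$$\mathbb E\Big\|\sum_{j=1}^px_j\Big\|^2=\frac2\pi\sum_{i,j}\rho_{ij}\arcsin\rho_{ij}\le\sum_{i,j}\rho_{ij}^2\le2p+p^2\Delta.$$
Averaging first over $J$ and using $\|M\|\le1/\beta$, we get
$$\mathbb E f_0^TMf_0\le\frac sp\,\mathbb E\operatorname{Tr}(\Gamma M)+\frac{s^2}{p^2\beta}(2p+p^2\Delta)\le\frac{4sn}p.$$

Put $V=\operatorname{Tr}(S\Sigma)=\sum_j\chi_j\nu_j^2$. Then $\mathbb EV\le2\omega^2p$ and $\mathbb E\nu^2(J)\le2s$. If $u^Tf_0=\sum_J|g_j|$ is less than $s/K$, then at least half of its terms are below $2/K$, and this has probability at most $4/K$. The same argument bounds the lower tail of $\|u\|^2$.

By Markov's inequality, there is therefore an absolute $K\ge1$, independent of $c_0$, such that with probability at least $2/3$
$$f_0^TMf_0\le\frac{Ksn}p,\quad V\le K\omega^2p,\quad u^Tf_0\ge\frac sK,\quad \nu^2(J)\le Ks,\quad \frac nK\le\|u\|^2\le Kn.\tag{6.2}$$
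Set $c_0=1/(20K^2)$.

If $\Phi$ is random and independent of $(u,J)$, then (6.2) has joint probability at least $1/2$. By Fubini's theorem, we can fix $u$ and $J$ so that (6.2) has probability at least $1/2$ over $\Phi$. The condition number of $Q$ is then at most $\sqrt{2Kn}/\omega=O(n)$. Also $\bar\nu^2\ge1/K$, so (6.2) implies $J\in\mathcal J_{K^2s}$.

**The error bound.** Assume (6.2) and let $f=af_0$. The standard deviation of $f_0^T\xi$ is at least $\sigma u^Tf_0$, and $\operatorname{Tr}\Sigma\le2Kn$. Hence the event
$$f_0^T\xi\le-\sigma u^Tf_0,\qquad \xi^TS\xi\le49\sigma^2V,\qquad \|\xi\|\le10\sigma\sqrt{Kn}$$
has probability at least $0.158-2/49>1/10$. We work on this event, with an arbitrary $\alpha\ge0$.

Put $e=\hat f_\alpha-f$, so that $z-\hat f_\alpha=\xi-e$. The first part of (2.2) gives $(\xi-e)^TS(\xi-e)\le\alpha^2V$. Therefore
$$e^TSe\le49(\alpha+\sigma)^2V.\tag{6.3}$$
Since $\nu_j\ge|g_j|$, the second part of (2.2) gives
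$$(\xi-e)^T(af_0+e)\ge\alpha\,u^T(af_0+e).$$
Rearranging, and dropping the term $\|e\|^2$, we find
$$-e^Tf_0\ge(\alpha+\sigma)\Big(\frac sK-\frac{10\sqrt{Kn}\,\|e\|}a\Big).$$

If $\|e\|^2\ge a^2s^2/(400K^3n)$, the bound in (3.2) holds. Otherwise $|e^Tf_0|\ge(\alpha+\sigma)s/(2K)$. The Cauchy–Schwarz inequality, (6.2) and (6.3) then give
$$\frac{(\alpha+\sigma)^2s^2}{4K^2}\le(f_0^TMf_0)\big(e^TSe+\beta\|e\|^2\big)\le49K^2c_0^2s^2(\alpha+\sigma)^2+\frac{Ksn\beta}p\|e\|^2.$$
By the choice of $c_0$, the first term on the right is at most half of the left side. Since $n\beta/p\le32/(c_0R)$ and $s\ge\nu^2(J)/K$, the bound in (3.2) follows. ∎

### 6.2 Auxiliary results for Gaussian dictionaries

Put $q(x)=\mathbb P(|g|>xw)$ and $m(x)=\mathbb E(|g|-xw)_+^2$. From now on, $t$ denotes the minimizer in (3.3). It is unique and positive, because the objective is strictly convex and has a negative derivative at zero.

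**Lemma 2.** *For $x>0$,*
$$q(x)=\frac2\pi\int_0^{\pi/2}\frac{d\vartheta}{H(x^2/\sin^2\vartheta)},\qquad m(x)=\frac4\pi\int_0^{\pi/2}\frac{\cos^2\vartheta\,d\vartheta}{H(x^2/\sin^2\vartheta)}.\tag{6.4}$$
*Moreover, (3.5) holds, and:*

*(a) $st^2=(p-s)\,\mathbb E[tw(|g|-tw)_+]$ and $D=s+(p-s)q(t)$;*

*(b) $s(1+t^2)\le D\le3s(1+t^2)$;*

*(c) $\log p\le\log(2D)+D/s$;*

*(d) $q(x/M)\ge Mq(x)/\sqrt2$ whenever $x\ge M\ge1$.*

*Proof.* Craig's formula [4] states that $\mathbb P(|g|>x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\vartheta)}d\vartheta$. Integration by parts shows that both
$$\mathbb E(|g|-x)_+^2\qquad\text{and}\qquad\frac4\pi\int_0^{\pi/2}\cos^2\vartheta\;e^{-x^2/(2\sin^2\vartheta)}d\vartheta$$
solve the equation $F(x)-xF'(x)/2=\mathbb P(|g|>x)$. Two solutions differ by a multiple of $x^2$, and these two are bounded, so they coincide. Now (6.4) follows from $\mathbb Ee^{-xw^2/2}=1/H(x)$.

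The same equation gives $m(t)-tm'(t)/2=q(t)$. Together with the first-order condition $2st+(p-s)m'(t)=0$, this proves (a).

Since $\sum_i\lambda_i=1$,
$$\frac1{2(1+x)}\le(\log H)'(x)\le\frac12.\tag{6.5}$$
Differentiating (6.4), we get $-tm'(t)\ge m(t)\,t^2/(1+t^2)$. Hence $(p-s)m(t)\le2s(1+t^2)$, which gives (b).

Restricting the first integral in (6.4) to $\vartheta\ge\pi/4$ gives $D\ge pq(t)\ge pe^{-t^2}/2$, and (c) follows. By (6.5), $H(x)/H(x/M^2)\ge M/\sqrt2$ for $x\ge M^2$, which gives (d).

Finally, $H(x)\ge\sqrt x$ implies $m(x)\le4/(3\pi x)$, and
$$\min_{x>0}\Big\{sx^2+\frac{4p}{3\pi x}\Big\}=\Big(\frac{12sp^2}{\pi^2}\Big)^{1/3}.\tag{6.6}$$
This proves (3.5). ∎

We work in the eigenbasis of $\Sigma$ and put $G=\sqrt n\,\Phi$, a matrix with i.i.d. standard normal entries. Then $\nu_j=\bar\nu w_j$, where $w_j^2=\sum_i\lambda_iG_{ij}^2$. The next lemma shows that, whatever the spectrum, $O(\log p)$ rows of $G$ determine all the weights up to a small relative error.

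**Lemma 3.** *Let $0<\gamma\le1/2$ and $k=\lceil32\gamma^{-2}\log p\rceil<n$. Put $\bar w_j^2=\sum_{i\le k}\lambda_iG_{ij}^2+\sum_{i>k}\lambda_i$. Then the event*
$$\mathcal E=\{|w_j-\bar w_j|\le\gamma\bar w_j\ \text{ for all }j\}$$
*has probability at least $1-3/p$.*

*Proof.* Let $a_i\ge0$ and $Z=\sum_ia_i(\zeta_i^2-1)$. By Lemma 1 of [17], each of the events $Z>2\|a\|\sqrt x+2\|a\|_\infty x$ and $Z<-2\|a\|\sqrt x$ has probability at most $e^{-x}$.

Take $x=2\log p$. With probability at least $1-3/p$, for all $j$,
$$\sum_{i\le k}G_{ij}^2\ge\frac k2,\qquad |w_j^2-\bar w_j^2|\le2\sqrt{x\lambda_k}\,\bar w_j+2x\lambda_k.$$
The first inequality gives $\lambda_k\le2\bar w_j^2/k$. The second then gives $|w_j^2-\bar w_j^2|\le4\sqrt{x/k}\,\bar w_j^2\le\gamma\bar w_j^2$. ∎

Below, $\mathbf g=(g_1,\dots,g_p)$ is a standard normal vector independent of everything else.

**Lemma 4.** *Let $B$ be an $n'\times p$ standard normal matrix, and let $T\subset\mathbb S^{p-1}$ be a random compact set independent of $B$. For $x,v>0$:*

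*(a) $\mathbb P\big(\min_T\|Bd\|\le\sqrt{n'}-x-v-2\big)\le2\,\mathbb P\big(\max_T\mathbf g^Td>x\big)+e^{-v^2/2}$;*

*(b) $\mathbb P\big(\ker B\cap\operatorname{conv}T=\emptyset\big)\le2\,\mathbb P\big(\max_T\mathbf g^Td<\sqrt{n'}+v+1\big)+e^{-v^2/2}$.*

*Proof.* Write $\ell(T)=\mathbb E_{\mathbf g}\max_T\mathbf g^Td$. Gordon's inequality [8] and Gaussian concentration give, for nonempty compact subsets $T_1,T_2$ of unit spheres and a standard normal matrix $Z$,
$$\mathbb P\Big(\min_{a\in T_1}\max_{b\in T_2}b^TZa\le\ell(T_2)-\ell(T_1)-v\Big)\le e^{-v^2/2}.\tag{6.7}$$

Both claims are trivial on the event that $T$ is empty. Given a nonempty $T$, the variable $\max_T\mathbf g^Td$ has variance at most one, so its median is within one of $\ell(T)$. Hence $\mathbb P(\ell(T)>x+1)\le2\mathbb P(\max_T\mathbf g^Td>x)$, and likewise for the lower tail. Also $\sqrt{n'}-1\le\ell(\mathbb S^{n'-1})\le\sqrt{n'}$.

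For (a), apply (6.7) with $T_1=T$ and $T_2=\mathbb S^{n'-1}$. For (b), interchange these sets, and note that $0\notin B(\operatorname{conv}T)$ yields a unit vector $a$ with $\max_Ta^TBd<0$. ∎

In the proofs below, $B$ consists of the last $n-k$ rows of $G$, and $T$ depends only on the first $k$ rows. We write $W(d)=\sum_jw_j|d_j|$ and $\bar W(d)=\sum_j\bar w_j|d_j|$.

We also use the basic inequality of [5, 9]. By (2.2), $(z-\hat f_\alpha)^T(\Phi b-\hat f_\alpha)\le\alpha(\|\Upsilon b\|_1-\|\Upsilon\hat\theta\|_1)$ for every $b$. Hence, on $\Omega_0$ and with $d=\hat\theta-b$,
$$\|\hat f_\alpha-f\|^2-\|\Phi b-f\|^2\le-\|\Phi d\|^2+2\alpha_0\|\Upsilon d\|_1+2\alpha\big(\|\Upsilon b\|_1-\|\Upsilon\hat\theta\|_1\big).\tag{6.8}$$

### 6.3 Proof of Theorem 2

Take $\gamma=1/2$. By Lemma 2(c), $\log p\le2D$, so $k\le n/10$ if $C_0$ is large. Let
$$T=\{d\in\mathbb S^{p-1}:\ \bar W(d)\le8\sqrt s\},\qquad Z^2=\sum_j(|g_j|-tw_j)_+^2.$$
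On $\mathcal E$, every $d\in T$ satisfies $\mathbf g^Td\le Z+tW(d)\le Z+12\sqrt D$.

Integrating the bound $\mathbb P(|g|>x+v)\le e^{-xv-v^2/2}\,\mathbb P(|g|>x)$ gives
$$\mathbb E(|g|-x)_+^4\le8\,\mathbb P(|g|>x),\qquad x^2\,\mathbb E(|g|-x)_+^2\le2\,\mathbb P(|g|>x).\tag{6.9}$$
Thus $\mathbb EZ^2=pm(t)\le D$ and $\operatorname{Var}Z^2\le8pq(t)\le8D$. For large $C_0$, Chebyshev's inequality and Lemma 3 show that $\max_T\mathbf g^Td\le\sqrt n/5$ with probability $1-O(1/n)$. Lemma 4(a), with $v=\sqrt n/10$, then gives $\min_T\|Bd\|\ge\sqrt n/2$ with probability $1-O(1/n)$.

Assume this event and $\mathcal E$. If $J\in\mathcal J_s$ and $\|(\Upsilon d)_{J^c}\|_1\le3\|(\Upsilon d)_J\|_1$, then $W(d)\le4\sqrt s\,\|d\|$. For $d\ne0$, it follows that $d/\|d\|\in T$, so $\|\Phi d\|\ge\|d\|/2$. In particular, $\kappa^2(3,J)\ge1/4$.

Choose $b$ supported on $J$ with $\Phi b=f_{\mathcal L_J}$. For $\alpha\ge2\alpha_0$, the right side of (6.8) is at most
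$$-\|\Phi d\|^2+\alpha\big(3\|(\Upsilon d)_J\|_1-\|(\Upsilon d)_{J^c}\|_1\big).$$
This is either nonpositive or at most $-\|d\|^2/4+3\alpha\nu(J)\|d\|\le9\alpha^2\nu^2(J)$. ∎

### 6.4 Proof of Theorem 3

After changing the signs of some columns, we may assume that $\theta_j>0$ on $J$. Put
$$L(d)=\sum_{j\in J}w_jd_j+\sum_{j\notin J}w_j|d_j|,$$
and define $\bar L$ in the same way from the $\bar w_j$. On $\mathcal E$, both $|L-\bar L|$ and $|W-\bar W|$ are at most $\gamma\bar W$. For fixed $\gamma$, Lemma 2(c) gives $k=o(D)$.

Define $h_j=g_j-tw_j$ for $j\in J$, and $h_j=\operatorname{sign}(g_j)(|g_j|-tw_j)_+$ for $j\notin J$. Then
$$\mathbf g^Td\le h^Td+tL(d)\ \text{ for all }d,\qquad \mathbf g^Th=\|h\|^2+tL(h).\tag{6.10}$$
Moreover, up to errors $o_P(D)$,
$$\|h\|^2=D,\qquad t\sum_Jw_jh_j=-st^2,\qquad t\sum_{J^c}w_j|h_j|=st^2,\qquad \sum_Jg_jh_j=s.\tag{6.11}$$
Indeed, the right sides are the expectations, by (3.3) and Lemma 2(a). Since $\mathbb Ew^4\le3$, the terms in $J$ contribute $O(s(1+t^2)^2)=O(D^2/s)$ to each variance. The remaining terms contribute $O(D)$, by (6.9). Similarly, $\|w_J\|^2=s(1+o_P(1))$.

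**Part (i).** Choose $\gamma\le1/15$ so that $(1+16\gamma)/\sqrt{1+\epsilon}\le1-2\gamma$. Let
$$T=\{d\in\mathbb S^{p-1}:\ \bar L(d)\le3\gamma\bar W(d)\}.$$
On $\mathcal E$, this set contains every unit vector with $L(d)\le\gamma W(d)$, and every $d\in T$ has $L(d)\le5\gamma W(d)$. Since $W(d)\le L(d)+2\|w_J\|$ for unit $d$, we get $L(d)\le15\gamma\|w_J\|$ on $T$.

By (6.10) and (6.11), with probability tending to one,
$$\max_T\mathbf g^Td\le(1+16\gamma)\sqrt D\le(1-2\gamma)\sqrt n.$$
Apply Lemma 4(a) with $v=\gamma\sqrt n/2$. With probability tending to one, $\|\Phi d\|\ge\gamma\|d\|$ whenever $L(d)\le\gamma W(d)$.

Take $b=\theta$ and $\alpha\ge\alpha_0/\gamma$ in (6.8). Its right side is at most $-\|\Phi d\|^2+2\alpha\bar\nu\,(\gamma W(d)-L(d))$. This is either nonpositive or at most
$$-\gamma^2\|d\|^2+4\alpha\nu(J)\|d\|\le4\gamma^{-2}\alpha^2\nu^2(J).$$

**Part (ii).** We first show that, with probability tending to one,
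$$\text{there is }d\in\ker G\text{ with }L(d)<0.\tag{6.12}$$
It suffices to prove this after deleting columns outside $J$. Each deletion lowers $D$ by at most one, and $D=s$ when $p=s$. We may therefore assume that
$$\frac n{1-\epsilon}\le D\le\frac n{1-\epsilon}+1.$$
Then $k=o(n)$, and $s<n\le(1-\epsilon)p$ because $D\le p$.

By Lemma 2(a), $st\ge(p-s)(\mathbb Ew\,\mathbb E|g|-t)$. Hölder's inequality gives $\mathbb Ew\ge3^{-1/2}$, so $t\ge\epsilon/3$. Lemma 2(b) now gives
$$st^2\ge\epsilon^2D/30.\tag{6.13}$$

Put $\|x\|_t^2=x^T(\Lambda+t^{-2}I)x$. The following lemma lets us correct a vector that is annihilated only by the last $n-k$ rows of $G$.

**Lemma 5.** *Let $K=240/\epsilon^2$. With probability tending to one, every $x\in\mathbb R^n$ can be written as $x=Gd$ with $W(d)\le K\|x\|_t$.*

*Proof.* Put $M=40/\epsilon$, and suppose first that $t\le M$. With probability tending to one, $\sum_jw_j^2\le4p$ and, by (6.7), the $n$th singular value of $G$ is at least $\epsilon\sqrt p/3$. The solution of least norm then has $W(d)\le6\|x\|/\epsilon\le K\|x\|_t$.

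Now suppose that $t>M$, and put $t'=t/M$. By Lemma 2(a) and (d),
$$pq(t')\ge M(D-s)/\sqrt2\ge28n.$$
The columns of $G$, divided by their weights, are independent copies of $X=\zeta/w$, where $\zeta=(\zeta_1,\dots,\zeta_n)$.

Let $\|x\|_{t'}\le1$. Scale any $v\ne0$ so that $v^T(\Lambda+t'^{-2}I)^{-1}v=1$. Then $v^Tx\le1$, and $\Lambda+t'^{-2}I-vv^T$ is positive semidefinite and singular. Thus the least eigenvalue of $\Lambda-vv^T$ is $-t'^{-2}$, while the others are at most $\lambda_1,\dots,\lambda_{n-1}$, respectively. By symmetry and rotation invariance,
$$\mathbb P(v^TX\ge v^Tx)\ge\tfrac12\,\mathbb P\big(\zeta^T(\Lambda-vv^T)\zeta\le0\big)\ge\tfrac12\,q(t')\ge\frac{14n}p.$$

We use Theorem 14 of Hayakawa, Lyons and Oberhauser [10]. It states that, if every closed halfspace containing $x\in\mathbb R^n$ has probability at least $a$, then the convex hull of $N\ge3n/a$ independent samples contains $x$ with probability greater than $1-2^{-n}$.

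Since $p\ge28n$, we have $\lfloor p/4\rfloor\ge3p/14$, so the theorem applies to four disjoint groups of columns. Hence $x$ lies outside the convex hull of all the normalized columns with probability at most $16^{-n}$.

The unit ball of $\|\cdot\|_{t'}$ has a $1/2$-net of size at most $5^n$. With probability at least $1-(5/16)^n$, the hull contains this net, and therefore the ball of radius $1/2$. Every $x$ then has a representation with $W(d)\le2\|x\|_{t'}\le2M\|x\|_t$. ∎

Let $A$ be the matrix $G$ with its last $n-k$ rows replaced by zeros. Take $\gamma=\epsilon^3/1440$, and put
$$F(d)=\bar L(d)+\gamma\bar W(d)+K\|Ad\|_t,\qquad T=\{d\in\mathbb S^{p-1}:\ tF(d)\le-1\}.$$
The function $F$ is convex and positively homogeneous, and it depends only on the first $k$ rows of $G$.

Suppose that $\mathcal E$ and the conclusion of Lemma 5 hold, and that $d\in\ker B\cap\operatorname{conv}T$. Then $Gd=Ad$. Choose $d'$ with $Gd'=-Ad$ and $W(d')\le K\|Ad\|_t$. We get $G(d+d')=0$ and
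$$L(d+d')\le L(d)+W(d')\le F(d)<0.$$
Since $\sqrt n\le(1-\epsilon/2)\sqrt D$, Lemma 4(b) reduces (6.12) to the bound
$$\max_T\mathbf g^Td\ge(1-\epsilon/4-o_P(1))\sqrt D.\tag{6.14}$$

To prove (6.14), let $h'$ equal $h$ on $J$ and $(1-\epsilon/4)h$ off $J$. By (6.10), (6.11) and (6.13), up to errors $o_P(D)$,
$$\|h'\|^2\le D,\qquad \mathbf g^Th'\ge(1-\epsilon/4)D,\qquad tL(h')\le-\frac{\epsilon^3D}{120},\qquad tW(h')\le2D.$$
The last bound uses $t\sum_Jw_j|h_j|\le t\|w_J\|\,\|h\|$.

For each $i$, the variables $G_{ij}h_j'$ are independent. They are centered, because changing the sign of a column does not change its weight. Also $\mathbb E[G_{ij}^2h_j^2]\le3\,\mathbb Eh_j^2$. For $j\in J$, this holds because the left side equals $1+t^2(1+2\lambda_i)$. For $j\notin J$, it holds because $h_j^2$ is nonincreasing in $G_{ij}^2$, so their covariance is nonpositive. Consequently,
$$t^2\,\mathbb E\|Ah'\|_t^2\le3D\sum_{i\le k}(1+t^2\lambda_i)\le3D(k+t^2)=o(D^2).$$

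On $\mathcal E$ we have $F(h')\le L(h')+3\gamma W(h')+K\|Ah'\|_t$. Hence $tF(h')\le-(\epsilon^3/240-o_P(1))D$, and $h'/\|h'\|\in T$ with probability tending to one. This proves (6.14), and with it (6.12).

A vector $d$ as in (6.12) satisfies $\Phi d=0$ and $\|(\Upsilon d)_{J^c}\|_1<\|(\Upsilon d)_J\|_1$. Thus $\kappa(\mu,J)=0$ for $\mu\ge1$.

It remains to prove (3.6). As in [13], we describe the small-noise error through the subdifferential of the penalty. Consider the polyhedral norm
$$N(x)=\min\{\|\Upsilon b\|_1:\ \Phi b=x\}.$$
By (6.12), $N(f)<\|\Upsilon\theta\|_1$.

Almost surely, any $n$ columns of $\Phi$ are linearly independent, and $f$ lies in the span of fewer than $n$ columns only if they include all the columns in $J$. Thus $\theta$ is the only representation of $f$ with fewer than $n$ nonzero entries. A minimizer $b$ in the definition of $N(f)$ must therefore have at least $n$ nonzero entries.

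Every subgradient $v$ of $N$ at $f$ satisfies $v^T\varphi_j=\nu_j\operatorname{sign}(b_j)$ on the support of $b$, so $v$ is unique and nonzero. Since $N$ is polyhedral, it is linear, with gradient $v$, on a ball of some radius $\rho>0$ around $f$.

By (2.1), $z-\hat f_\alpha\in\alpha\,\partial N(\hat f_\alpha)$. For each $\alpha\ge0$, therefore, either $\|\hat f_\alpha-f\|\ge\rho$ or $\hat f_\alpha-f=\xi-\alpha v$. Hence
$$\inf_{\alpha\ge0}\|\hat f_\alpha-f\|^2\ge\min\Big\{\rho^2,\ \|\xi\|^2-\frac{(v^T\xi)_+^2}{\|v\|^2}\Big\}.$$
Divide by $\sigma^2$ and let $\sigma\to0$. By monotone convergence, the expectation of the right side tends to
$$\operatorname{Tr}\Sigma-\frac{v^T\Sigma v}{2\|v\|^2}\ge\Big(1-\frac{\lambda_1}2\Big)\operatorname{Tr}\Sigma.\qquad∎$$

### 6.5 Proof of Corollary 1

In each case we show that $D/n$ stays away from one on the required side, and then apply Theorem 3.

(a) Put $H_*=H(n/s)$. By (6.5), $H_*\to\infty$. The function $\log H$ is concave and vanishes at zero. Hence $H(an/s)\ge H_*^a$ for $0\le a\le1$, and $H(an/s)\le H_*^a$ for $a\ge1$.

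Suppose that $p\le nH_*^{1-\epsilon}$, and take $x^2=(1-\epsilon/2)n/s$. By (6.4), $pm(x)\le p/H(x^2)=o(n)$. Thus $D\le(1-\epsilon/2+o(1))n$.

Suppose that $p\ge nH_*^{1+\epsilon}$. If $x^2\ge(1+\epsilon/5)n/s$, the objective in (3.3) at $x$ is at least $(1+\epsilon/5)n$. For smaller $x$, restrict the second integral in (6.4) to $\sin^2\vartheta\ge1/(1+\epsilon/5)$. This gives $m(x)\ge c_\epsilon H_*^{-1-\epsilon/2}$ with $c_\epsilon>0$, so $(p-s)m(x)/n\to\infty$ uniformly in such $x$.

(b) By (3.5), $D\le s+n(p/p_0)^{2/3}$, which proves the first claim.

For the second, use $H(x)\le\sqrt{1+x}\;e^{x(1-\lambda_1)/2}$ in (6.4). By dominated convergence, uniformly for $x^2\le2n/s$,
$$m(x)\ge(1-o(1))\,\frac4{3\pi\sqrt{1+x^2}}.$$
Applying (6.6) with $\sqrt{1+x^2}$ in place of $x$, we obtain $D\ge\min\{2n,\ (1-o(1))\,n(p/p_0)^{2/3}\}$. ∎
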